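# Nearly tight Chvátal–Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a rational point of a polyhedron $P=\{x\in\mathbb R^n: Ax\le b\}$ with integer data. Letchford showed how to find in polynomial time a Chvátal–Gomory (CG) cut derived only from inequalities that are tight at $x^*$, if there is one. We extend this to cuts that also use slack inequalities. Suppose that a CG cut has violation $v$ and that, once $k$ slack inequalities are set aside, the other slacks weighted by their multipliers sum to $\sigma$. For every fixed $k$, we find in polynomial time a CG cut with violation at least $v-2\gamma W\sigma^{1/2^{k+1}}$, whenever this number is positive. Here $W$ is one plus the total slack of the $k$ inequalities, and $\gamma=2^{O(d\log\log d/\log d)}$, where $d$ is the dimension of the minimal face containing $x^*$. Unless $\mathcal P=\mathcal{NP}$, the exponent $1/2^{k+1}$ cannot be increased for any $k$, even if $\gamma$ is replaced by $2^{\mathrm{poly}(n)}$.

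*Keywords:* Integer programming; Cutting planes; Separation; Lattice basis reduction; Diophantine approximation

## 1. Introduction

Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, with $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Any $\lambda\in\mathbb R^m_+$ with $\lambda^TA$ integral and $\lambda^Tb$ fractional defines a *Chvátal–Gomory* (CG) *cut*
$$(\lambda^TA)x\le\lfloor\lambda^Tb\rfloor ,$$
which holds at all integer points of $P$ [8,11]. We identify the cut with $\lambda$. Given a rational $x^*\in P$, put $s:=b-Ax^*$, and call row $j$ *tight* if $s_j=0$ and *slack* otherwise. The *violation* of the cut is
$$v(\lambda):=\lambda^TAx^*-\lfloor\lambda^Tb\rfloor=\bigl(\lambda^Tb-\lfloor\lambda^Tb\rfloor\bigr)-\lambda^Ts<1 .$$

Deciding whether some CG cut is violated is $\mathcal{NP}$-hard [9], and the same is true of cuts with multipliers in $\{0,\frac12\}$ [6]. The problem can be written as a mixed-integer program [10]. It is polynomially solvable when $n$ is fixed [5], a result recently extended to split cuts [4].

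For variable $n$, there are positive results on *totally tight* (TT) cuts, those with $\lambda^Ts=0$. Caprara et al. [7] treated TT cuts whose multipliers have a prescribed denominator. Letchford [16] removed that restriction: in polynomial time one can find a TT cut or show that there is none.

Letchford's theorem says nothing once $\lambda^Ts$ is positive, however small. Nor can such cuts be reached simply by treating rows of small slack as tight. For example, the inequality $Mx\le M-1$ has slack $1$ at $x^*=1-2/M$, yet it gives the cut $x\le0$ with $\lambda^Ts=1/M$.

We relax total tightness in two ways at once. A few slack rows may be used freely, and all the others may be used provided that their weighted slack is small. For a set $S$ of slack rows, define
$$\sigma_S(\lambda):=\sum_{j\notin S}\lambda_js_j,\qquad W(S):=1+\sum_{j\in S}s_j .$$
We call $\sigma_S(\lambda)$ the *residual slack* of the cut, and consider the following problem.

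**The nearly tight separation problem (NT-SEP):** Given $x^*\in P$ and an integer $k\ge0$, find a CG cut that is almost as violated as every CG cut $\lambda$ for which $\sigma_S(\lambda)$ is small for some set $S$ of at most $k$ slack rows.

Let $d$ be the dimension of the minimal face of $P$ containing $x^*$. In Section 2 we give, for each fixed $k$, a polynomial-time algorithm whose output has violation $\hat v$ satisfying
$$\hat v\ \ge\ v(\lambda)-2\gamma\,W(S)\,\sigma_S(\lambda)^{1/2^{|S|+1}}\tag{1}$$
for all CG cuts $\lambda$ and all sets $S$ of at most $k$ slack rows. Here $\hat v:=0$ if no cut is returned, and $\gamma=2^{O(d\log\log d/\log d)}$ depends only on $d$. For $S=\emptyset$ the loss is at most $2\gamma\sqrt{\lambda^Ts}$. When the residual slack is zero there is no loss, and we can find a most violated cut among those that use at most $k$ slack rows. Letchford's theorem is contained in the case $k=0$ of this last statement.

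In Section 3 we show that, unless $\mathcal P=\mathcal{NP}$, the exponent in (1) is best possible for every value of $|S|$, and some dependence on $W(S)$ is necessary. Thus each freely used row halves the attainable exponent. We do not claim that $\gamma$ is best possible. Since it grows almost exponentially with $d$, the bound (1) is informative only when $d$ is small or the residual slack is very small.

The earlier work closest in method is that of Aliev and Letchford [1]. They use lattice algorithms to choose a strong cut among the multiples, modulo one, of a single given multiplier vector, with a guarantee in terms of a covering radius. Here no multiplier vector is given, and the comparison is with all CG cuts.

## 2. Finding nearly tight cuts

We begin with the known results that we need. Throughout, $N:=d+1$.

**Theorem 1.**

- (a) (Minkowski) *For real numbers $\theta_1,\dots,\theta_r$ and $\varepsilon_1,\dots,\varepsilon_r\in(0,1)$, there are integers $h,\ell_1,\dots,\ell_r$ with $1\le h\le(\varepsilon_1\cdots\varepsilon_r)^{-1}$ and $|h\theta_i-\ell_i|\le\varepsilon_i$ for all $i$.*
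- (b) (Lenstra [15]) *Rational mixed-integer linear programs with a fixed number of integer variables can be solved in polynomial time.*
- (c) *In a nonzero rational lattice of rank at most $N$, one can find in deterministic polynomial time a nonzero vector at most $\alpha$ times as long as a shortest one. One may take $\alpha=\lceil2^{(N-1)/2}\rceil$* [14], *or $\alpha=2^{O(N\log\log N/\log N)}$* [18,19].

Part (a) is the convex body theorem applied to the set $|h|\le(\varepsilon_1\cdots\varepsilon_r)^{-1}$, $|h\theta_i-\ell_i|\le\varepsilon_i$, which has volume $2^{r+1}$. We fix an integer $\alpha\le 2^N$ as in part (c), and put
$$\rho:=2N^2\alpha,\qquad\gamma:=(\rho+3)^2 .$$

We also use standard consequences of the Hermite normal form [20, Chapters 4 and 5]. In polynomial time one can solve linear equations in integers, and find a basis for the integer points of a rational subspace $U\subseteq\mathbb R^p$. One can also find a *quotient matrix* for $U$, meaning an integer matrix $K$ with kernel $U$ and $K\mathbb Z^p=\mathbb Z^{p-\dim U}$. Note that $Ku$ is integral if and only if $u\in\mathbb Z^p+U$.

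The first step is to eliminate the tight rows. Write $a_j^T$ for row $j$ of $A$, and $J$ for the set of slack rows. The vectors $(a_j,b_j)$, $j\notin J$, span a subspace of $\mathbb R^{n+1}$ of dimension $n-d$. Let $K$ be a quotient matrix for it, so that $K$ has $N$ rows. Put $I:=J\cup\{0\}$ and
$$u_j:=K(a_j,b_j)\quad(j\in J),\qquad u_0:=K(0,\dots,0,1),\qquad s_0:=1 .$$
All the $u_j$ lie in $\mathbb Z^N$. For $y\in\mathbb R^I$, define
$$\varphi(y):=\sum_{j\in I}y_ju_j,\qquad\tau(y):=\sum_{j\in I}y_js_j .$$
Call $y$ *admissible* if $y\ge0$, $y_0>0$, $\varphi(y)\in\mathbb Z^N$ and $\tau(y)<1$.

**Lemma 1.** *For every violated CG cut $\lambda$ there is an admissible $y$ with $y_j=\lambda_j$ for $j\in J$ and $v(\lambda)=1-\tau(y)$. Conversely, from a rational admissible $y$ one can compute in polynomial time a CG cut $\lambda$ satisfying the same equations.*

**Proof.** Given $\lambda$, put $y_j:=\lambda_j$ for $j\in J$ and $y_0:=\lfloor\lambda^Tb\rfloor+1-\lambda^Tb>0$. The vector
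$$\sum_{j=1}^m\lambda_j(a_j,b_j)+y_0(0,\dots,0,1)\tag{2}$$
is integral, and $K$ maps it to $\varphi(y)$. Moreover, $\tau(y)=\lambda^Ts+y_0=1-v(\lambda)$.

Given $y$, put $\lambda_j:=y_j$ for $j\in J$, and find an integer vector that $K$ maps to $\varphi(y)$. This vector can be written in the form (2), with rational multipliers of arbitrary sign on the tight rows. Replacing those multipliers by their fractional parts keeps (2) integral and makes $\lambda\ge0$. Since $0<y_0\le\tau(y)<1$, the number $\lambda^Tb$ has fractional part $1-y_0\ne0$. So $\lambda$ is a CG cut, with violation $1-y_0-\lambda^Ts=1-\tau(y)$. □

In geometric terms, we wish to minimise a linear function over the lattice points of a cone. Basis reduction makes errors in all directions, whereas the multipliers must stay nonnegative. The next lemma confines the error to a multiple of a prescribed polytope, which may have the origin on its boundary. The proof follows Lenstra's algorithm [15], with branching replaced by restriction to a subspace. The shift of the target before rounding is also used in [1].

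**Lemma 2.** *Let $B\subseteq\mathbb R^N$ contain the origin and be given as a rational linear image of a polytope described by rational inequalities. In polynomial time one can compute a rational subspace $U\subseteq\mathbb R^N$ such that:*

- (i) *$B\cap\mathbb Z^N\subseteq U$;*
- (ii) *for every rational $p\in U$, an integer point of $p+\rho B$ exists and can be found in polynomial time.*

**Proof.** We start with $U=\mathbb R^N$ and proceed in rounds, maintaining (i). In each round, let $V$ be the linear span of $B\cap U$ and let $t:=\dim V$. If $t=0$, we return $\{0\}$.

Otherwise, we use linear programming to find a basis $w_1,\dots,w_t\in B\cap U$ of $V$ in which every point of $B\cap U$ has coordinates in $[-2,2]$. (This is a barycentric spanner in the sense of [2].) To do so, start from any basis of $V$ in $B\cap U$ obtained from basic solutions. While the largest absolute value of some coordinate $i$ over $B\cap U$ exceeds $2$, replace $w_i$ by a point attaining it, again obtained from a basic solution. Each exchange more than doubles the absolute value of the determinant of the basis, taken in fixed coordinates on $V$. This determinant is a nonzero rational of polynomial size, so there are polynomially many exchanges.

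Give $V$ the Euclidean norm in which $w_1,\dots,w_t$ are orthonormal. Every point of $B\cap U$ then has norm at most $2\sqrt t$. We now choose linearly independent vectors $z_1,z_2,\dots$ in the lattice $L:=\mathbb Z^N\cap V$. Suppose that $z_1,\dots,z_r$ have been chosen, where $0\le r<t$. Project $L$ orthogonally to these vectors, and apply Theorem 1(c) to the projected lattice to obtain a vector $z^*_{r+1}$. There are two cases.

- If $\|z^*_{r+1}\|>2\alpha\sqrt t$, every nonzero vector of the projected lattice is longer than $2\sqrt t$. Hence $B\cap\mathbb Z^N$ lies in the span of $z_1,\dots,z_r$. We replace $U$ by this span and begin a new round.
- Otherwise, choose $z_{r+1}\in L$ projecting to $z^*_{r+1}$. By subtracting integer multiples of $z_r,\dots,z_1$, make its Gram–Schmidt coefficients with respect to these vectors at most $\frac12$ in absolute value.

If $t$ vectors are chosen, we return $V$, which satisfies (i).

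Each new round lowers $\dim U$, so there are at most $N+1$ rounds. The numbers do not grow from round to round. Indeed, $\|z_i\|\le2\alpha t$, so the entries of the integer vector $z_i$ are at most $2\alpha N^2\max_{w\in B}\|w\|_\infty$ in absolute value. Thus every round starts from a basis of $U$ whose size is bounded by one polynomial in the size of the original input.

It remains to prove (ii) for $V$. Given a rational $p\in V$, put $p':=p+\alpha t(w_1+\dots+w_t)$. Babai's nearest plane procedure [3] finds an integer combination $z$ of $z_1,\dots,z_t$ with $z-p'=\sum_i c_iz_i^*$ and all $|c_i|\le\frac12$. The $z_i^*$ are orthogonal and have norm at most $2\alpha\sqrt t$, so $\|z-p'\|\le\alpha t$. Therefore $z-p=\sum_i\theta_iw_i$ with $0\le\theta_i\le2\alpha t$, and $\sum_i\theta_i\le\rho$. As $B$ is convex and contains $0,w_1,\dots,w_t$, we have $z-p\in\rho B$. □

We can now prove the main result. The idea is to divide the freely used multipliers into large and small ones. Large multipliers can absorb errors of either sign, and approximate values for them are found by integer programming in fixed dimension. All the other multipliers are left to Lemma 2.

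**Theorem 2.** *For every fixed $k\ge0$ there is a polynomial-time algorithm with the following property. Its input is $A$, $b$, a rational $x^*\in P$, a set $S$ of $k$ slack rows and a rational $\varepsilon>0$. It returns a violated CG cut or nothing. If $\lambda$ is any CG cut with*
$$\sigma_S(\lambda)\le\varepsilon^{2^{k+1}}\quad\text{and}\quad v(\lambda)>\gamma W(S)\varepsilon,$$
*then it returns a cut $\hat\lambda$ with*
$$\sigma_S(\hat\lambda)\le\gamma\varepsilon\quad\text{and}\quad v(\hat\lambda)\ge v(\lambda)-\gamma W(S)\varepsilon .$$

**Proof.** Since violations are less than $1$, we may assume that $\varepsilon<1$. Put $E:=S\cup\{0\}$ and $W:=W(S)=\sum_{j\in E}s_j$. For $i=1,\dots,k+2$ put $\varepsilon_i:=\varepsilon^{2^{i-1}}$, so that
$$(\varepsilon_1\cdots\varepsilon_r)^{-1}=\varepsilon/\varepsilon_{r+1}\qquad(0\le r\le k+1).\tag{3}$$

*The algorithm.* Consider in turn every sequence $j_1,\dots,j_r$ of distinct elements of $E$, including the empty one, and write $T:=\{j_1,\dots,j_r\}$. Let $Y\subseteq\mathbb R^I$ be the polytope defined by
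$$\begin{aligned}
|y_{j_i}|&\le\varepsilon_i&&(i=1,\dots,r),\\
0\le y_j&\le(\rho+3)\varepsilon&&(j\in E\setminus T),\\
y_j&\ge0&&(j\in I\setminus E),\\
\textstyle\sum_{j\in I\setminus E}s_jy_j&\le\varepsilon .
\end{aligned}$$
Perform the following steps.

1. Apply Lemma 2 to $B:=\varphi(Y)$, obtaining a subspace $U$.
2. Find $g\in\mathbb R^I$ minimising $\tau(g)$ subject to
$$g_j=0\ \ (j\notin T),\qquad g_{j_i}\ge(\rho+2)\varepsilon_i\ \ (i=1,\dots,r),\qquad\varphi(g)\in\mathbb Z^N+U.\tag{4}$$
If (4) has no solution, go to the next sequence.
3. Find $y'\in Y$ with $\varphi(y')\in U$ and with $y'_0$ as large as possible.
4. Write $\varphi(g)=z+p$ with $z\in\mathbb Z^N$ and $p\in U$. By Lemma 2(ii), find $y''\in Y$ such that $p+\varphi(y')+\rho\varphi(y'')$ is integral.
5. If $\hat y:=g+y'+\rho y''$ is admissible, record the cut given by Lemma 1.

At the end, return a most violated recorded cut, if there is one.

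*Running time.* For fixed $k$ there are a constant number of sequences, and the $\varepsilon_i$ have polynomial size. For Step 2, let $K_U$ be a quotient matrix for $U$. The last condition in (4) says that $\sum_{j\in T}g_jK_Uu_j$ is integral. This vector lies in a rational subspace of dimension at most $r$. Expressing it in a basis for the integer points of that subspace gives a mixed-integer program with at most $r\le k+1$ integer variables. Its objective is nonnegative, and Theorem 1(b) applies. The other steps need only Lemmas 1 and 2, linear programming and integer solutions of linear equations.

*Properties of $\hat y$.* By Step 4, $\varphi(\hat y)$ is integral. For $i\le r$ we have $\hat y_{j_i}\ge(\rho+2)\varepsilon_i-(\rho+1)\varepsilon_i>0$. For $j\notin T$ we have $\hat y_j\ge y'_j\ge0$. Hence $\hat y\ge0$, and
$$\hat y_0>0\quad\text{if }0\in T\text{ or }y'_0>0.\tag{5}$$
Every $y\in Y$ satisfies $\tau(y)\le(\rho+3)W\varepsilon+\varepsilon\le(\rho+4)W\varepsilon$, and so
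$$\tau(\hat y)\le\tau(g)+(\rho+1)(\rho+4)W\varepsilon.\tag{6}$$
Also, every recorded cut has residual slack at most $(\rho+1)\varepsilon\le\gamma\varepsilon$.

*A successful sequence.* Let $\lambda$ be as in the theorem, and let $\bar y$ be its admissible vector from Lemma 1. Order $E$ as $j_1,\dots,j_{k+1}$ so that $\bar y_{j_1}\ge\dots\ge\bar y_{j_{k+1}}$. Let $r\in\{0,\dots,k+1\}$ be the largest number such that
$$\bar y_{j_i}>(\rho+3)\varepsilon_i\qquad(i=1,\dots,r).\tag{7}$$
We examine the run for $j_1,\dots,j_r$. By the choice of $r$,
$$\bar y_j\le(\rho+3)\varepsilon_{r+1}\quad(j\in E\setminus T),\qquad\sum_{j\in I\setminus E}s_j\bar y_j=\sigma_S(\lambda)\le\varepsilon_{k+2}\le\varepsilon_{r+1}.\tag{8}$$

By Theorem 1(a) and (3), there are an integer $h$ with $1\le h\le\varepsilon/\varepsilon_{r+1}$ and a vector $\ell\in\mathbb Z^I$, vanishing outside $T$, such that $|h\bar y_{j_i}-\ell_{j_i}|\le\varepsilon_i$ for $i\le r$. (If $r=0$, take $h=1$ and $\ell=0$.) Put $\tilde y:=h\bar y-\ell$. Multiplying (8) by $h$ shows that $\tilde y\in Y$. Since $\varphi(\bar y)$ and the $u_j$ are integral, so is $\varphi(\tilde y)$. Lemma 2(i) therefore gives $\varphi(\tilde y)\in U$.

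This has two consequences. First,
$$\varphi(\ell/h)=\varphi(\bar y)-\varphi(\tilde y)/h\in\mathbb Z^N+U .$$
Moreover, $|\ell_{j_i}/h-\bar y_{j_i}|\le\varepsilon_i$ for $i\le r$. By (7), the vector $\ell/h$ satisfies (4). So Step 2 succeeds, and
$$\tau(g)\le\tau(\ell/h)\le\tau(\bar y)+W\varepsilon .$$
Second, $\tilde y$ is feasible in Step 3. If $0\notin T$, then $y'_0\ge\tilde y_0=h\bar y_0>0$. By (5), $\hat y_0>0$ in all cases.

Since $1+(\rho+1)(\rho+4)\le\gamma$, inequality (6) now yields
$$\tau(\hat y)\le\tau(\bar y)+\gamma W\varepsilon=1-v(\lambda)+\gamma W\varepsilon<1 .$$
Thus $\hat y$ is admissible, and the cut recorded for it has violation at least $v(\lambda)-\gamma W\varepsilon$. □

Neither $S$ nor $\varepsilon$ has to be known in advance. Let $\Delta$ be the least positive integer for which $\Delta x^*$ is integral. All violations are integer multiples of $1/\Delta$.

**Corollary 1.** *For every fixed $k$, there is a polynomial-time algorithm whose output satisfies (1) for all CG cuts $\lambda$ and all sets $S$ of at most $k$ slack rows.*

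**Proof.** For each such $S$, apply Theorem 2 with $\varepsilon=1,\frac12,\frac14,\dots$, stopping after the first value $\varepsilon_S$ with $\gamma W(S)\varepsilon_S<1/\Delta$. Return the best cut found, if any.

Fix $S$ and a violated cut $\lambda$, and put $\xi:=\sigma_S(\lambda)^{1/2^{|S|+1}}<1$. Since $\hat v\ge0$, Theorem 2 gives $\hat v\ge v(\lambda)-\gamma W(S)\varepsilon$ for every $\varepsilon\ge\xi$ that was tried. If $\xi>\varepsilon_S$, one such value is less than $2\xi$, and (1) follows. If $\xi\le\varepsilon_S$, then $\hat v>v(\lambda)-1/\Delta$, and hence $\hat v\ge v(\lambda)$. □

**Corollary 2.** *For every fixed $k$, one can find in polynomial time a most violated CG cut among those with positive multipliers on at most $k$ slack rows, or prove that none of them is violated.*

**Proof.** For each set $S$ of at most $k$ slack rows, delete all other slack rows and apply Corollary 1. Every cut of the remaining system has $\sigma_S=0$, so a most violated one is found if any is violated. □

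Every TT cut is violated, so the case $k=0$ gives the theorem of [16], with a most violated TT cut as output. Corollary 2 could also be deduced directly from Lemma 1 and Lenstra's algorithm. The new difficulty in Theorem 2 is positive residual slack, which may be spread over any number of rows.

## 3. The exponent is best possible

The repeated squaring in the proof of Theorem 2 cannot be avoided. To show this, we use moduli that grow in the same way. For an integer $q\ge2$, define
$$q_0:=q,\qquad Q_i:=q_0q_1\cdots q_i,\qquad q_i:=qQ_{i-1}+2\quad(i=1,\dots,k),$$
and put $Q:=Q_k$. Since $qQ_{i-1}\le q_i\le2qQ_{i-1}$, induction gives
$$q^{2^{k+1}}\le qQ\le(2q)^{2^{k+1}}.\tag{9}$$
For an integer $H\ge0$, let $r_i\in\{0,\dots,q_i-1\}$ be its remainder modulo $q_i$, and put
$$f(H):=\sum_{i=0}^k\frac{r_i}{q_i}+\frac{H}{qQ}.$$

**Lemma 3.** *We have $f(1)\le1/q+(k+1)/q^2$. If $H\ne1$ and $r_0\ne0$, then $f(H)\ge(1+4^{-k})/q$.*

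**Proof.** The first claim holds because $q_1,\dots,q_k$ and $qQ$ are all at least $q^2$. Suppose that $H$ contradicts the second. Then $r_0=1$, and
$$r_i<4^{-k}q_i/q\le2\cdot4^{-i}Q_{i-1}\qquad(i=1,\dots,k).\tag{10}$$
We show by induction on $i$ that every integer $G\ge0$ with $G\ne1$ and $G\equiv H\pmod{Q_i}$ satisfies $G\ge4^{-i}Q_i$.

For $i=0$ we have $G\equiv1\pmod q$, so $G\ge q+1$. For $i\ge1$, write $G=hq_i+r_i$ and put $G':=2h+r_i$. Then $G-G'=hqQ_{i-1}$, so $G'\equiv H\pmod{Q_{i-1}}$. Also $G'\ne1$, since $G'=1$ would force $h=0$ and $G=1$. By induction, $2h+r_i\ge4\cdot4^{-i}Q_{i-1}$. With (10), this gives $h>4^{-i}Q_{i-1}$, and so $G\ge hq_i>4^{-i}Q_i$.

Taking $i=k$ and $G=H$, we obtain $f(H)\ge1/q+H/(qQ)\ge(1+4^{-k})/q$, a contradiction. □

**Theorem 3.** *Fix integers $k\ge0$ and $C\ge1$, and a rational $\eta>1/2^{k+1}$. Suppose that a polynomial-time algorithm, given $A$, $b$, a rational $x^*\in P$ and a set $S$ of $k$ rows each having slack $1$, returns a CG cut or nothing, and always achieves*
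$$\hat v\ge v(\lambda)-2^{n^C}\sigma_S(\lambda)^\eta\quad\text{for all CG cuts }\lambda .$$
*Then $\mathcal P=\mathcal{NP}$.*

**Proof.** Given positive integers $c_1,\dots,c_t$ and $\beta$, it is $\mathcal{NP}$-complete to decide whether $c^Ty=\beta$ has a solution $y\in\mathbb Z^t_+$ [17]. Put $n:=t+k+1$, and let $q$ be the least power of two with
$$q\ge4^{k+1}(k+1),\qquad q^{\eta2^{k+1}-1}\ge4^{k+1}2^{n^C}.\tag{11}$$
Then $\log q=O(n^C)$, and by (9) the number $Q$ has polynomial size. Consider the following integral system in the variables $x_0,\dots,x_t,z_1,\dots,z_k$:
$$\beta Qx_j+Qc_jx_0-\sum_{i=1}^k\frac{Q}{q_i}c_jz_i\le-\frac Qqc_j\qquad(j=1,\dots,t),\tag{12}$$
$$z_i\le0\qquad(i=1,\dots,k).\tag{13}$$
Let $S$ consist of the rows (13). The point to be separated has $x_0=0$ and $z_i=-1$ for all $i$, with $x_j$ chosen so that row $j$ of (12) has slack $c_j/q$.

Write the multipliers of (12) as $y_j/(\beta Q)$ and those of (13) as $\nu_i$, and put $H:=c^Ty/\beta$. The combined inequality is
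$$\sum_{j=1}^ty_jx_j+Hx_0+\sum_{i=1}^k\Bigl(\nu_i-\frac H{q_i}\Bigr)z_i\le-\frac Hq .$$
Nonnegative multipliers therefore define a CG cut if and only if $y$ and $H$ are integral, $r_0\ne0$, and $\nu_i\in r_i/q_i+\mathbb Z_+$ for all $i$. The residual slack of this cut is $H/(qQ)$, and its violation is
$$1-\frac{r_0}q-\sum_{i=1}^k\nu_i-\frac H{qQ}\ \le\ 1-f(H),$$
with equality when $\nu_i=r_i/q_i$ for all $i$.

If $c^Ty=\beta$ has no solution, then every CG cut has $H\ne1$. Lemma 3 gives $\hat v\le1-(1+4^{-k})/q$. This also holds if nothing is returned, since $q\ge4$.

If there is a solution, then some CG cut has violation $1-f(1)$ and residual slack $1/(qQ)\le q^{-2^{k+1}}$. By Lemma 3 and (11),
$$\hat v\ge1-\frac1q-\frac{k+1}{q^2}-2^{n^C}q^{-\eta2^{k+1}}\ge1-\frac{1+4^{-k}/2}{q}.$$
So $\hat v$ distinguishes the two cases. □

In these instances $W(S)=k+1$ is constant and $\gamma=2^{O(n)}$. Hence Theorem 3 rules out any larger exponent in (1), unless $\mathcal P=\mathcal{NP}$.

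The same system shows why the slack of the rows in $S$ must enter the bound. Take $k=1$ and $q=2$, but let $q_1\ge4$ be any even integer, with $Q=2q_1$. Set $z_1=-q_1/4$, and again give row $j$ of (12) slack $c_j/q$. Every CG cut now has $H$ and $r_1$ odd, and its violation is at most
$$\frac12-\frac{r_1}4-\frac H{4q_1}.$$
This is negative unless $H=1$, because otherwise $r_1\ge3$ or $H>q_1$. If $H=1$ is attainable, there is a cut with violation at least $3/16$ and residual slack $1/(4q_1)$. We may take $\log q_1$ to be any polynomial in $n$. Unless $\mathcal P=\mathcal{NP}$, a loss of at most $2^{n^C}\sigma_S(\lambda)^\eta$, independent of $W(S)$, therefore cannot be guaranteed in polynomial time for any fixed $C$ and $\eta>0$.

We end with the sources of two further ideas. Simultaneous approximation at rapidly decreasing scales, as in Theorem 2, was used by Hensley [12] and by Lagarias and Ziegler [13] to bound lattice polytopes with few interior lattice points. The moduli $q_i$ are a variant of Sylvester's sequence, which Zaks et al. [21] used to construct very large polytopes of that kind.
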